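# A UNIMODULAR TRIANGULATION THEOREM FOR MONOTONE ORDERED POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the integer points of an Ordered Polymatroid, and not only its vertices, are governed by a greedy rule. We prove that every Ordered Polymatroid defined by an integer-valued monotone submodular function on an arbitrary finite order has a regular unimodular triangulation. The same holds for the Cayley polytope of several such polymatroids on one order. This extends the theorem of Backman and Liu on ordinary polymatroids. Without monotonicity it fails already on chain orders.

For integer-valued functions on convex geometries whose Greedy-Vectors are feasible and non-negative we also obtain a unimodular triangulation, though we do not prove that it is regular.

*Mathematics Subject Classification.* 90C27, 52B20.

*Key words and phrases.* greedy algorithm, polymatroid, poset, unimodular triangulation, integer decomposition.

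## 1. INTRODUCTION AND NOTATIONS

Starting from the linear programs of Faigle and Kern [3], Krüger [10] studied the *Ordered Polymatroid*

$$\mathbb P_+(f)=\{x\in\mathbb R_+^E:\ x(A^+)\le f(A)\ \text{ for all ideals } A\}. \tag{1}$$

Here $P=(E,\le)$ is a finite order with $|E|=n$, and $A^+$ is the set of maximal elements of $A$. The function $f$ is submodular on the lattice of ideals, and $f(\emptyset)=0$ is always assumed. We write $x(S)=\sum_{e\in S}x_e$ and denote the incidence vector of $S$ by $\chi_S$. The function $f$ is *monotone* if $A^+\subseteq B^+$ implies $f(A)\le f(B)$.

For monotone $f$ on a *chain order*, that is, a disjoint union of chains, the vertices of $\mathbb P_+(f)$ are Greedy-Vectors. Hence they are integral if $f$ is [10]. This leaves open how the other integer points behave. Is every integer point of $k\,\mathbb P_+(f)$ a sum of $k$ integer points of $\mathbb P_+(f)$? Can the summands be chosen by a greedy rule, so that they form the simplices of a triangulation?

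A simplex with integer vertices is *unimodular* if its vertices affinely generate all integer points of its affine hull. A triangulation is unimodular if all its simplices are. It is *regular* if it consists of the domains of linearity of a convex function. To treat several functions $f_1,\dots,f_m$ at once we use

$$\mathbb K=\Big\{(\lambda,x):\ \lambda\in\mathbb R^m_+,\ \sum_i\lambda_i=1,\ x\in\mathbb P_+(f_\lambda)\Big\},\qquad f_\lambda=\sum_i\lambda_if_i . \tag{2}$$

For $m=1$ this is a copy of $\mathbb P_+(f_1)$. Under our hypotheses it turns out to be the *Cayley polytope*, the convex hull of the sets $\{\chi_i\}\times\mathbb P_+(f_i)$.

For the trivial order the answers are known. Integer decomposition is classical [2, 12]. Gijswijt and Regts [7] showed that the distinct summands can be taken affinely independent, and Backman and Liu [1] constructed regular unimodular triangulations. The last result does not extend to delta-matroids (see Vallée [14]).

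For rooted forests, integer decomposition can be reduced to ordinary submodular systems by a change of coordinates, and Faigle and Kern [4] proved an intersection theorem. Fujishige [6] identified their polyhedra as submodular flow polyhedra, but that class contains polytopes without a unimodular triangulation. The methods of [1] and [7] break down already on chain orders, as the two remarks in Section 2 show.

Theorem 1 answers both questions affirmatively for integer-valued monotone functions on every finite order, and gives a regular unimodular triangulation of $\mathbb K$. Theorem 2 gives a unimodular triangulation on every convex geometry, provided that the functions are integer-valued and their Greedy-Vectors are feasible and non-negative. Regularity is left open there.

An *ordinary rank function* is a non-decreasing submodular function $\rho$ on the subsets of a finite set $N$ with $\rho(\emptyset)=0$. Its base polytope is $\mathbb B(\rho)=\{s\in\mathbb P_+(\rho):s(N)=\rho(N)\}$. We use four standard facts (see [2] and [12, Chapters 44 and 46]).

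- **(E1)** $\mathbb B(\rho)$ is the convex hull of its greedy vectors. These are the vectors with $s(J)=\rho(J)$ for all initial segments $J$ of some ordering of $N$.
- **(E2)** If $\rho$ is integer-valued, the intersection of $\mathbb B(\rho)$ with a box with integer bounds has integer vertices.
- **(E3)** The face $s(J)=\rho(J)$ of $\mathbb B(\rho)$ is the product of a polytope in $\mathbb R^J$ and one in $\mathbb R^{N\setminus J}$.
- **(E4)** For $\alpha\ge0$ the function $\min(\rho,\alpha)$ is an ordinary rank function.

## 2. DECOMPOSABILITY OF FEASIBLE VECTORS

In this section and the next we regard $f$ as a function on antichains, by identifying $A$ with $A^+$. For antichains $S,T$ let $S\vee T$ be the set of maximal elements of $S\cup T$. It contains $S\cap T$, so the equation

$$\chi_S+\chi_T=\chi_{S\vee T}+\chi_{S\sqcap T} \tag{3}$$

defines a set $S\sqcap T\subseteq S\cup T$. If $S=A^+$ and $T=B^+$, each element of $S\sqcap T$ lies in $A\cap B$ and is maximal in $A$ or in $B$. Thus $S\sqcap T\subseteq(A\cap B)^+$, and every monotone submodular function satisfies

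$$f(S)+f(T)\ge f(S\vee T)+f(S\sqcap T). \tag{4}$$

This is Krüger's b-submodularity [11], and it is the only form of submodularity we need. A *monotone rank function* is a real function on antichains which vanishes at $\emptyset$, is non-decreasing under inclusion and satisfies (4). Non-negative combinations of such functions are of the same kind, and $\mathbb P_+(\alpha f)=\alpha\,\mathbb P_+(f)$ for $\alpha\ge0$.

Fix a minimal element $p$ of $P$. Let $\mathcal S_p$ be the family of antichains $S\subseteq E-p$ for which $S+p$ is an antichain. For $0\le s\le f(p)$ define the *slice* $f^s$ on the antichains of $E-p$ by

$$f^s(S)=\begin{cases}\min\{f(S),\ f(S+p)-s\}&\text{if } S\in\mathcal S_p,\\ f(S)&\text{otherwise.}\end{cases}$$

The restriction of a vector $x$ to $E-p$ is denoted by $x'$.

**Lemma 1.** *Let $f$ be a monotone rank function.*

(a) *$x\in\mathbb P_+(f)$ if and only if $0\le x_p\le f(p)$ and $x'\in\mathbb P_+(f^{x_p})$.*

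(b) *Every slice $f^s$ is a monotone rank function.*

(c) *If $f$ is integer-valued, then $s\mapsto f^s$ is affine between consecutive integers.*

*Proof.* Parts (a) and (c) follow from the definition. For (b), call an antichain $\tilde S$ a lift of $S$ if $\tilde S-p=S$. Then $f^s(S)$ is the minimum of $f(\tilde S)-s\chi_{\tilde S}(p)$ over all lifts, and $f^s(\emptyset)=0$.

Let $\tilde S,\tilde T$ be optimal lifts of $S,T$. If $S\subseteq T$, the lift $\tilde T\cap(S+p)$ shows that $f^s(S)\le f^s(T)$. Since no element lies below $p$, the antichain $\tilde S\vee\tilde T$ is a lift of $S\vee T$. By (3), $\tilde S\sqcap\tilde T$ is then a lift of $S\sqcap T$. Applying (3) and (4) to $\tilde S,\tilde T$ gives (4) for $f^s$. ◇

The next lemma is the key step. Whatever the order is, the possible ways to distribute a minimal coordinate among several summands form an *ordinary* base polytope on the set of summands.

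**Lemma 2.** *Let $g_t$, $t\in N$, be finitely many monotone rank functions, and let $w\in\mathbb P_+(\sum_t g_t)$.*

(a) *There is a decomposition $w=\sum_t z^t$ with $z^t\in\mathbb P_+(g_t)$.*

(b) *The vectors $(z^t_p)_{t\in N}$ of all such decompositions form the base polytope of an ordinary rank function on $N$.*

*If $w$ and all $g_t$ are integral, then so is the function in (b), and the $z^t$ in (a) can be chosen integral.*

*Proof.* For $J\subseteq N$ put

$$\rho(J)=\min_{S\in\mathcal S_p}\Big[\sum_{t\in J}g_t(S+p)+\sum_{t\notin J}g_t(S)-w(S)\Big].$$

Monotonicity of the $g_t$ shows that $\rho$ is non-decreasing. Feasibility of $w$ gives $\rho(\emptyset)=0$ and $\rho(N)\ge w_p$. The choice $S=\emptyset$ gives $\rho(\{t\})\le g_t(p)$.

Let $S$ and $T$ attain the minimum for $J$ and $J'$. As $p$ is incomparable with all elements of $S\cup T$, both $S\vee T$ and $S\sqcap T$ belong to $\mathcal S_p$. For each $t$ apply (4) to $g_t$, with $p$ added to $S$ if $t\in J$ and to $T$ if $t\in J'$. On the right we obtain $S\vee T$, with $p$ added exactly if $t\in J\cup J'$, and $S\sqcap T$, with $p$ added exactly if $t\in J\cap J'$. Summing over $t$ and using (3) for $w$ gives

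$$\rho(J)+\rho(J')\ge\rho(J\cup J')+\rho(J\cap J').$$

Now use induction on $|E|$, part (a) being trivial for $E=\emptyset$. By Lemma 1 and the induction hypothesis, $s\in\mathbb R^N$ is the vector of $p$-coordinates of a decomposition if and only if $0\le s_t\le g_t(p)$ for all $t$, $s(N)=w_p$, and

$$w(S)\le\sum_t g_t^{s_t}(S)\qquad\text{for all antichains }S\subseteq E-p.$$

For $S\notin\mathcal S_p$ this inequality holds by assumption. For $S\in\mathcal S_p$ its right side equals

$$\min_{J\subseteq N}\Big[\sum_{t\in J}g_t(S+p)+\sum_{t\notin J}g_t(S)-s(J)\Big].$$

So the conditions say that $s\ge0$, $s(N)=w_p$ and $s(J)\le\rho(J)$ for all $J$. By (E4) they describe the base polytope $\mathbb B(\min(\rho,w_p))$, which proves (b).

This polytope is non-empty by (E1), which proves (a). For integral data it contains an integer point $s$. The slices $g_t^{s_t}$ are then integral, and induction gives an integral decomposition. ◇

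**Lemma 3.** *Let $f$ be an integer-valued monotone rank function. Every $x\in\mathbb P_+(f)$ is a convex combination of integer points of $\mathbb P_+(f)$ whose $p$-coordinate is $\lfloor x_p\rfloor$ or $\lceil x_p\rceil$. In particular, $\mathbb P_+(f)$ is integral.*

*Proof.* Put $\theta=x_p-\lfloor x_p\rfloor$. By Lemmas 1 and 2,

$$x'\in\mathbb P_+(f^{x_p})=(1-\theta)\,\mathbb P_+(f^{\lfloor x_p\rfloor})+\theta\,\mathbb P_+(f^{\lceil x_p\rceil}).$$

The polytopes of the two integer slices are integral by induction on $|E|$. ◇

**Remark 1.** Monotonicity cannot be omitted. We adapt a classical example from matroid intersection (see [12, Chapter 42]). Let $H$ be the edge set of $K_4$ and $r_1$ its graphic rank function. Let $r_2(S)$ count the perfect matchings that meet $S$. The common bases of these two matroids are the four stars.

Let $E$ consist of the six chains $e<e^*$, $e\in H$. Its ideals are the sets $S\cup T^*$ with $T\subseteq S\subseteq H$. The function

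$$f_0(S\cup T^*)=r_1(S)+r_2(H\setminus T)-3$$

is submodular on ideals. A star $Z$ satisfies

$$|Z\cap(S\setminus T)|=|Z\cap S|+|Z\setminus T|-3\le f_0(S\cup T^*).$$

Hence $\chi_Z\in\mathbb P_+(f_0)$, and $0\le f_0\le3$. Averaging over the stars gives $\chi_H\in2\,\mathbb P_+(f_0)$.

The ideals $E$, $S$ and $H\cup(H\setminus S)^*$ force $x(H^*)=0$, $x(S)\le r_1(S)$ and $x(S)\le r_2(S)$. Writing $\chi_H$ as a sum of two integer points would therefore require two disjoint stars, which do not exist. So integer decomposition fails, and $\mathbb P_+(f_0)$ has no unimodular triangulation. ◇

**Remark 2.** With $f_0$ as above, $f(A)=f_0(A)+3|A^+|$ is submodular and monotone, and

$$\mathbb P_+(f)\cap[3,4]^E=3\chi_E+\mathbb P_+(f_0).$$

Thus no unimodular triangulation of $\mathbb P_+(f)$ refines its subdivision by unit cubes, which is the first step in [1, Corollary 3.6]. Nor does $\mathbb P_+(f)$ belong to the class of [7], whose members keep the integer decomposition property when intersected with integer boxes [7, Lemmas 2 and 3].

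The other ingredient of [1], total unimodularity of the edge directions, fails too. Take a chain $L$ of three elements, an isolated element $b$, and the function equal to $1$ on all non-empty ideals. The polytope is a pyramid over a cube, and $\chi_S-\chi_b$ is an edge direction for every $S\subseteq L$. The four directions with $|S|$ even have determinant $\pm2$. ◇

## 3. MAIN RESULT

We first describe the greedy rule for arbitrary integral polytopes $Q_1,\dots,Q_m\subseteq\mathbb R^d$. A *word* is a sequence $v=(i;v_1,\dots,v_d)$ such that $(v_1,\dots,v_d)$ is an integer point of $Q_i$. Put $a_v=(\chi_i,v_1,\dots,v_d)\in\mathbb Z^{m+d}$. The Cayley polytope is the convex hull of the $a_v$. For $b$ in the cone spanned by the $a_v$ consider the polytope

$$M(b)=\Big\{\mu\ge0:\ \sum_v\mu_va_v=b\Big\}.$$

The *prefix of level $j$* of $v$ is $(i;v_1,\dots,v_j)$. The *mass* $\mu[u]$ of a prefix $u$ is the sum of $\mu_v$ over all words $v$ beginning with $u$.

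> **GREEDY DECOMPOSITION:** Set $M:=M(b)$. For $j=1,\dots,d$ perform the following round.
>
> (G1) Replace $M$ by the set of its minimizers of $\sum_v\mu_vv_j^2$.
>
> (G2) For each prefix $u$ of level $j$, in increasing lexicographic order, replace $M$ by the set of its maximizers of $\mu[u]$.

All objectives of the first $j$ rounds depend only on the masses of level $j$. So after round $j$, the set $M$ consists of *all* points of $M(b)$ having certain fixed masses of level $j$. At the end a single point $\mu^b$ remains.

**Lemma 4.** *Suppose that $\mu^b$ is integral for every integral $b$ in the cone.*

(a) *The supports of the $\mu^b$ are the simplices of a regular unimodular triangulation of the Cayley polytope.*

(b) *Let $m=1$ and let $b=(k,w)$ be integral. Consider all integer $k\times d$ matrices whose rows lie in $Q_1$ and sum to $w$. Compare two matrices at the first column in which they differ, first by the sum of squares of that column and then lexicographically. The least matrix has each $v$ as a row exactly $\mu^b_v$ times.*

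*Proof.* (a) Write the objectives of the procedure as linear functions $\omega_1,\omega_2,\dots$ to be minimized. The equations defining $M(b)$ have a matrix independent of $b$, so the edges of all the $M(b)$ have only finitely many directions. For small $\varepsilon>0$, the sign of $\omega=\sum_t\varepsilon^t\omega_t$ on each of these directions is that of the first non-vanishing $\omega_t$. Hence $\mu^b$ is the unique minimizer of $\omega$ on $M(b)$, for every $b$.

Consider the regular subdivision obtained by using the coefficients of $\omega$ as heights. By linear programming duality, $\mu\in M(b)$ minimizes $\omega$ if and only if its lifted support lies in a lower face. By uniqueness, the points $a_v$ belonging to a lower face are linearly independent. So the subdivision is a triangulation whose simplices are the supports of the $\mu^b$.

Let $\sigma$ be such a simplex and $c$ an integer vector in its linear span. Adding a large integer multiple of $\sum_{v\in\sigma}a_v$ gives an integer vector $b$ in the cone over $\sigma$. Its coefficients are those of $\mu^b$, hence integers. So the coefficients of $c$ are integers, and $\sigma$ is unimodular.

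(b) Permuting rows does not change sums of squares. Among matrices with the same rows, the least one therefore has its rows in increasing lexicographic order. Suppose two such sorted matrices agree in the first $j-1$ columns. The one with the lexicographically smaller $j$-th column is then the one with the lexicographically larger vector of masses of level $j$. So the least matrix corresponds to the best integer point of $M(b)$, which is $\mu^b$. ◇

**Theorem 1.** *Let $f_1,\dots,f_m$ be integer-valued monotone rank functions on a finite order $P$. Put $Q_i=\mathbb P_+(f_i)$ and arrange the coordinates by a linear extension $(p_1,\dots,p_n)$ of $P$. Then GREEDY DECOMPOSITION yields an integral $\mu^b$ for every integral $b$ in the cone. The supports of the $\mu^b$ form a regular unimodular triangulation of $\mathbb K$.*

*Proof.* By Lemmas 2 and 3, the $Q_i$ are integral and $\mathbb K$ is their Cayley polytope. By Lemma 4 it suffices to prove that $\mu^b$ is integral.

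Let $b=(k_1,\dots,k_m,w)$ be integral. The masses of level $0$ are the integers $k_i$. Assume that the masses $\nu_u$ of level $j-1$, fixed before round $j$, are integers. Let $N$ be the set of prefixes of that level with $\nu_u>0$. We show that the masses fixed in round $j$ are integers too.

Put $p=p_j$, which is minimal in $\{p_j,\dots,p_n\}$. Repeated slicing gives, for each $u\in N$, an integer-valued monotone rank function $f^u$ on this set. The continuations of $u$ to words are exactly the integer points of $\mathbb P_+(f^u)$. For $\mu\in M$ put

$$z^u=\sum_{v\text{ begins with }u}\mu_v\,(v_j,\dots,v_n)\in\mathbb P_+(\nu_uf^u),\qquad s_u=z^u_p .$$

The $z^u$ sum to the restriction of $w$ to $\{p_j,\dots,p_n\}$. So $s=(s_u)_{u\in N}$ lies in the integral base polytope $B$ which Lemma 2 associates with this vector and the functions $\nu_uf^u$.

Let $\varphi$ be the function which agrees with $t^2$ at the integers and is affine between consecutive integers. It is convex, with a breakpoint at every integer. By Jensen's inequality,

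$$\sum_v\mu_vv_j^2\ \ge\ \Phi(s):=\sum_{u\in N}\nu_u\,\varphi(s_u/\nu_u). \tag{5}$$

Equality holds if and only if, for each $u$, all words in the support of $\mu$ beginning with $u$ have $v_j\in\{\lfloor s_u/\nu_u\rfloor,\lceil s_u/\nu_u\rceil\}$.

Conversely, every $s\in B$ comes from some $\mu\in M$ with equality in (5). To see this, choose a decomposition $(z^u)$ with $p$-coordinates $s$ by Lemma 2, and apply Lemma 3 to each $z^u/\nu_u$.

Let $B^*$ be the set of minimizers of $\Phi$ on $B$. We have shown that (G1) retains exactly those $\mu$ which have $s\in B^*$ and equality in (5), and that every $s\in B^*$ occurs.

The function $\Phi$ is constant on the convex set $B^*$. Hence each of its convex summands is affine on $B^*$. Because of the breakpoints of $\varphi$, there are integers $q_u$ such that $B^*$ lies in the box

$$R=\{s:\ q_u\nu_u\le s_u\le(q_u+1)\nu_u\ \text{ for all }u\in N\}.$$

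As $\Phi$ is affine on $R$, the set $B^*$ is a face of $B\cap R$. By (E2) it has integer vertices.

For the points retained by (G1), the only masses of level $j$ that can be non-zero are

$$\mu[u,q_u]=(q_u+1)\nu_u-s_u,\qquad \mu[u,q_u+1]=s_u-q_u\nu_u . \tag{6}$$

So (G2) successively maximizes affine functions of $s$ on $B^*$, and together these functions determine $s$. The surviving $s$ is therefore a vertex of $B^*$. It is integral, and so are the masses (6). ◇

The elimination of one element in Lemma 2 is in the spirit of the inductive proofs of Frank's discrete separation theorem [5]. Splitting a coordinate into two consecutive values goes back to Gijswijt and Regts [7], and heights depending on prefixes were used by Backman and Liu [1]. Lemma 4(a) is a form of the standard link between regular triangulations and integer programs [13, Chapter 8]. In our proof, Lemma 2(b) takes the place of total unimodularity.

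## 4. EXTENSION TO CONVEX GEOMETRIES

A *convex geometry* is an intersection-closed family $\mathcal L$ of subsets of $E$ which contains $\emptyset$ and $E$, and in which every member other than $E$ can be enlarged to a member by adding one element. The ideals of an order are an example. For $A\in\mathcal L$ put $A^+=\{e\in A:A-e\in\mathcal L\}$, and define $\mathbb P_+(f)$ and $\mathbb K$ as in (1) and (2), with $A$ ranging over $\mathcal L$.

Taking intersections shows, for $A,B\in\mathcal L$, that

$$Y\subseteq A^+\ \Rightarrow\ A\setminus Y\in\mathcal L,\qquad B\subseteq A\ \Rightarrow\ A^+\cap B\subseteq B^+. \tag{7}$$

A *complete chain* is a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_n=E$ in $\mathcal L$. Intersecting one with a non-empty $A\in\mathcal L$ shows that $A^+\ne\emptyset$. The *Greedy-Vector* of a complete chain is the solution of the unitriangular system $x(A_j^+)=f(A_j)$, $j=1,\dots,n$.

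Kashiwabara and Okamoto [9] characterized the functions for which the greedy algorithm works on $\mathcal L$ by a form of submodularity. We assume feasibility and non-negativity of the Greedy-Vectors directly. There need not be an element that can play the role of $p$ in Lemma 1. We therefore use different coordinate orders on different faces and show that the results agree.

**Theorem 2.** *Let $\mathcal L$ be a convex geometry and let $f_1,\dots,f_m:\mathcal L\to\mathbb Z$ vanish at $\emptyset$. Suppose that, for each $i$, the Greedy-Vectors of $f_i$ for all complete chains lie in $\mathbb P_+(f_i)$. Then $\mathbb K$ has a unimodular triangulation.*

*Proof.* Number the elements of $E$ as $e_1,\dots,e_n$. Call $A$ *tight* at $(\lambda,x)$ if $x(A^+)=f_\lambda(A)$. Call a chain $\mathcal C:\emptyset=C_0\subset\dots\subset C_l=E$ in $\mathcal L$ *free* if each block $D_j=C_j\setminus C_{j-1}$ lies in $C_j^+$. By (7), refinements of free chains are free, and every ordering within the blocks gives a complete chain. Let $F(\mathcal C)$ be the face of $\mathbb K$ on which all $C_j$ are tight.

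*Step 1: the structure of $F(\mathcal C)$.* Take the points $(\chi_i,x)$, where $x$ is the Greedy-Vector of $f_i$ for a complete chain refining the free chain $\mathcal C$. Delete their coordinates in $E\setminus C_j$. We call the resulting integer points the generators of their convex hull $F_j$. Thus $F_0$ is the standard simplex.

For $y=(\lambda,x)\in F_{j-1}$ and $Y\subseteq D_j$ put

$$\rho^y_j(Y)=f_\lambda(C_{j-1}\cup Y)-x\big((C_{j-1}\cup Y)^+\setminus Y\big).$$

This is linear in $y$ and vanishes for $Y=\emptyset$. By (7), the constraint of $C_{j-1}\cup Y$ reads $z(Y)\le\rho_j^y(Y)$, where $z$ collects the coordinates in $D_j$.

Let $y$ be a generator. The generators of $F_j$ extending it are the $(y,z)$ with $z$ a greedy vector of $\rho_j^y$. By hypothesis these $z$ are non-negative, so $\rho_j^y$ is non-decreasing. They are also feasible. Choosing an ordering with initial segments $Y\cap Y'$ and $Y\cup Y'$ gives

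$$\rho^y_j(Y\cap Y')+\rho^y_j(Y\cup Y')=z(Y)+z(Y')\le\rho^y_j(Y)+\rho^y_j(Y').$$

So $\rho_j^y$ is an ordinary rank function, and by linearity this holds for all $y\in F_{j-1}$. We claim that

$$F_j=\{(y,z):\ y\in F_{j-1},\ z\in\mathbb B(\rho_j^y)\}. \tag{8}$$

The right side is convex and contains the generators. The reverse inclusion follows from (E1), since the greedy vector of $\rho_j^y$ for a fixed ordering is linear in $y$.

The generators of $F_l$ lie in $F(\mathcal C)$, and every point of $F(\mathcal C)$ satisfies the conditions in (8) for $j=1,\dots,l$. Hence $F_l=F(\mathcal C)$.

*Step 2: a triangulation of $F(\mathcal C)$.* Arrange the coordinates in the order $\lambda,D_1,\dots,D_l$, using the fixed numbering inside each block. Let $k$ be a positive integer and $w\in kF(\mathcal C)$ an integer vector. A *weighting* of $F_j$ is a family of non-negative weights on its integer points, of total $k$, whose weighted sum is the corresponding restriction of $w$.

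For a weighting $\nu$ of $F_{j-1}$, linearity and (8) give

$$w|_{D_j}\in\mathbb B\Big(\sum_y\nu_y\rho_j^y\Big).$$

Lemmas 2 and 3, for the trivial order, express $w|_{D_j}$ through integer points of the polymatroids $\mathbb P_+(\rho^y_j)$, with total weight $\nu_y$ for each $y$. Comparing coordinate sums shows that any such expression uses only points of the base polytopes. So $\nu$ lifts to a weighting of $F_j$, and by repetition to one of $F_l$. By Lemma 2, integral weightings have integral lifts.

Run GREEDY DECOMPOSITION on the single polytope $F(\mathcal C)$ with $b=(k,w)$. The weighting of $F_0$ is given by the $\lambda$-coordinates of $w$ and is integral. Suppose that an integral weighting $\nu$ of $F_{j-1}$ has been fixed. By the lifting property, the rounds belonging to $D_j$ coincide with the procedure for the polymatroids $\mathbb P_+(\rho_j^y)$, listed in the lexicographic order of $y$, with right side $(\nu,w|_{D_j})$. By Theorem 1 they produce an integral weighting of $F_j$.

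Thus Lemma 4 applies. It gives a unimodular triangulation $\mathcal T(\mathcal C)$ of $F(\mathcal C)$, whose simplices are the row sets of the least matrices $X(\mathcal C,k,w)$.

*Step 3: the triangulations agree.* We show that $X(\mathcal C,k,w)$, with columns indexed by the coordinates, is the same for all free chains $\mathcal C$ with $w\in kF(\mathcal C)$.

First let $\mathcal C'$ arise from $\mathcal C$ by splitting $D_j$ into $D'$ followed by $D''$, and let $w\in kF(\mathcal C')$. Since $F(\mathcal C')$ is a face of $F(\mathcal C)$, the same matrices compete in both cases. The two column orders differ only inside $D_j$. So the two least matrices have the same submatrix before $D_j$, say with rows $y_1,\dots,y_k$.

By the lifting property, the possible submatrices on $D_j$ are exactly the integer matrices with rows $z_t\in\mathbb B(\rho_j^{y_t})$ summing to $w|_{D_j}$. Each such row satisfies $z_t(D')=\rho_j^{y_t}(D')$. By (E3), these submatrices form the Cartesian product of a set of matrices with columns $D'$ and a set of matrices with columns $D''$. The least element of this product is the pair of least elements, however the two column sequences are interleaved. So the least matrices agree on $D_j$, and therefore also on all later columns. Repeating the argument covers arbitrary refinements.

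Next, every strictly positive $c\in\mathbb R^E$ has a unique representation

$$c=\sum_{j=1}^l\alpha_j\chi_{C_j^+},\qquad\alpha_j>0, \tag{9}$$

along a free chain, which we denote by $\mathcal C(c)$. Indeed, by (7), $\alpha_l$ must be the minimum of $c$ on $E^+$, and $D_l$ must be the set of elements of $E^+$ attaining it. Subtracting $\alpha_l\chi_{E^+}$ leaves a non-negative vector with support $C_{l-1}$, and we continue there. This recursion also proves existence.

For $x\in\mathbb P_+(f_\lambda)$ we have $c^Tx\le\sum_j\alpha_jf_\lambda(C_j)$. The bound is attained by a Greedy-Vector of $f_\lambda$, which is feasible by linearity. So a point $(\lambda,x)\in\mathbb K$ lies in $F(\mathcal C(c))$ if and only if $x$ maximizes $c$ on $\mathbb P_+(f_\lambda)$.

Now let $\mathcal C,\mathcal C'$ be any free chains whose faces contain $w/k=(\lambda,x)$. Choose $c,c'$ with $\mathcal C(c)=\mathcal C$ and $\mathcal C(c')=\mathcal C'$. Then $x$ maximizes every $\tilde c$ on the segment from $c$ to $c'$, so $w/k\in F(\mathcal C(\tilde c))$ along the whole segment.

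The vectors (9) with a given chain form a convex set. Hence the segment splits into finitely many intervals, possibly single points, on which the chain is constant. Of two consecutive intervals, one contains a limit point $\tilde c$ of the other. This point is a non-negative combination of the vectors $\chi_{C_j^+}$ of the other interval's chain. Since $\tilde c>0$, the sets $C_j^+$ with positive coefficient cover $E$. By (7), the corresponding $C_j$ together with $\emptyset$ form a free chain, which must be $\mathcal C(\tilde c)$.

So consecutive chains are related by refinement, and the first case gives $X(\mathcal C,k,w)=X(\mathcal C',k,w)$. The triangulations $\mathcal T(\mathcal C)$ therefore agree on common faces, and together they triangulate $\bigcup_{\mathcal C}F(\mathcal C)$.

*Step 4: extension to $\mathbb K$.* Let $U_j$ be the set of points of $\mathbb K$ at which each of $e_1,\dots,e_j$ lies in $A^+$ for some tight $A$. Then $U_0=\mathbb K$, and each $F(\mathcal C)$ lies in $U_n$. Conversely, for $(\lambda,x)\in U_n$, the sum $c$ of the vectors $\chi_{A^+}$ over all tight $A$ is strictly positive and is maximized by $x$. Hence $U_n=\bigcup_{\mathcal C}F(\mathcal C)$.

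It remains to extend a unimodular triangulation of $U_j$ to $U_{j-1}$. We use the chimney construction of [8, Theorem 2.8]. Put $e=e_j$. Let $W$ be the set of points of $U_j$ at which each of $e_1,\dots,e_{j-1}$ lies in $A^+$ for some tight $A$ with $e\notin A^+$. It is a union of faces of $\mathbb K$, so it is covered by a subcomplex.

A point of $U_{j-1}\setminus U_j$ can be raised in coordinate $e$ until it reaches $U_j$, and it then lies in $W$. Conversely, lowering this coordinate of a point of $W$ to any non-negative value gives a point of $U_{j-1}$. So $U_{j-1}$ consists of $U_j$ and the region below $W$. Each line in direction $\chi_e$ meets $U_j$ at most once.

Fix a total order on the integer points. Let $\sigma\subseteq W$ be a simplex with vertices $y_0<\dots<y_t$. Let $h_i$ be the $e$-coordinate of $y_i$, and put $\bar y_i=y_i-h_i\chi_e$. Some $A$ with $e\in A^+$ is tight at the barycentre of $\sigma$, hence on all of $\sigma$. Thus on $\sigma$ the $e$-coordinate is an integer linear function of the others, and $\bar y_0,\dots,\bar y_t$ span a unimodular simplex. Consequently the simplices

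$$\operatorname{conv}\{\bar y_0,\dots,\bar y_{i-1},\ \bar y_i+(a-1)\chi_e,\ \bar y_i+a\chi_e,\ y_{i+1},\dots,y_t\},$$

for $0\le i\le t$ and $a=1,\dots,h_i$, are unimodular. Over the point $\sum_r\beta_r\bar y_r$ with barycentric coordinates $\beta$, such a simplex covers the heights

$$\sum_{r>i}\beta_rh_r+\big[(a-1)\beta_i,\ a\beta_i\big].$$

These are consecutive intervals filling $[0,\sum_r\beta_rh_r]$. So the simplices triangulate the region below $\sigma$, with $\sigma$ as its top. The construction restricts to the same construction on each face of $\sigma$. Hence the pieces fit together with each other and with the triangulation of $U_j$. After $n$ extensions we reach $\mathbb K$. ◇

We close with the resulting decomposition of integer points. It contains both the polymatroid sum theorem and the integer Carathéodory property of ordinary polymatroids.

**Corollary 1.** *Let $f_1,\dots,f_m$ satisfy the hypotheses of Theorem 1 or of Theorem 2, and let $k_1,\dots,k_m$ be positive integers. Every integer point $w$ of $\mathbb P_+(\sum_ik_if_i)$ is a sum of integer points, $k_i$ of them from $\mathbb P_+(f_i)$ for each $i$, among which at most $n+m$ are distinct. For $m=1$ the distinct summands can be chosen affinely independent.*

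*Proof.* The integer vector $(k_1,\dots,k_m,w)$ lies in the cone over $\mathbb K$, hence in the cone over a unimodular simplex. It is therefore a non-negative integer combination of the at most $n+m$ vertices of this simplex. These vertices have the form $(\chi_i,x)$ with $x$ an integer point of $\mathbb P_+(f_i)$. ◇
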